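# Amplifying Tolerant Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an input can be reached only through yes/no queries, and that each reply is wrong independently with a known probability $p$ (or at most $p$) and stays wrong when the query is repeated. An algorithm is *tolerant* if its failure probability is bounded, for all input sizes, by a function $f(p)$ that tends to 0 with $p$. Can $f$ be improved without opening the algorithm, and which functions $f$ can be optimal? For problems with a unique correct answer, we

- obtain $f(p)=O(p)$ from $O(\log(1/p))$ runs of any algorithm whose failure probability is below $1/2$ at a single error rate,
- obtain $f(p)=O(p^{k+1})$ in the same way from any algorithm that, at a single error rate, beats the majority of $2k-1$ independent replies, and show that this threshold is sharp,
- prove that, as $p\to0$, the optimal failure probability of a nontrivial problem is either $(c+o(1))p^k$ with $c>0$ and $k$ a positive integer, or tends to one of $\frac12,\frac23,\frac34,\dots,1$.

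If several answers are valid and cost is measured in queries, the exponent is still an integer when the valid sets have finite Helly number. Without this condition, the decay can be arbitrarily slow. For error rate exactly $p$, we also show that the optimal failure probability is $(5/3+o(1))p$ for finding the maximum and $(3+o(1))p$ for searching a sorted array.

## 1 Introduction

A randomized algorithm that is right with probability $2/3$ can be made as reliable as we wish by running it several times and taking a vote. This breaks down when the randomness lies in the input. In the model of Braverman and Mossel [1], each primitive query has one reply, which is wrong with probability $p$. A second run meets the same wrong replies as the first, and may be misled in the same way.

Klein, Penninger, Sohler and Woodruff [9] showed that exact answers are nevertheless within reach. Their algorithms fail with a probability $f(p)$ that does not depend on the input size and vanishes as $p\to0$. For the maximum of $n$ numbers they achieve $f(p)=O(p^{1/2-\lambda})$, for any $\lambda>0$, in linear expected time. For fast searching and for planar linear programming they leave $f$ unspecified. We ask two questions about this function: (1) Is there a general substitute for repetition that improves $f$? (2) Which functions can be the optimal $f$ of a problem?

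For one input size the second question is easy. As $p\to0$, only the smallest harmful sets of errors count, and the failure probability has order $p^k$ for an integer $k$. But $f$ must hold for all sizes at once, and for fixed $p$ the number of errors grows without bound. An upper envelope of such functions need not be an integer power: $\sup_n\min\{np,1/n\}$ has order $\sqrt p$. One might therefore expect problems whose optimal failure probability is $\sqrt p$, or $1/\log(1/p)$. We show that there are none with unique answers.

**Previous work.** If a repeated query gets a fresh reply, the failure probability can be made arbitrarily small; see Feige et al. [3]. For persistent errors, later work has mainly concerned running time and accuracy. Geissmann et al. [5, 6] sort approximately in $O(n\log n)$ time, and they note that the search time of [9] can be reduced to $O(\log n)$ with essentially the same success probability. We are not aware of an amplification theorem or a classification of failure probabilities in this model.

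The closest classical result is the inequality of Moore and Shannon [12]. It implies that a nontrivial increasing event whose probability is bounded away from 1 at density $p_0$ has probability $O(p)$ at smaller densities $p$. The failure of an algorithm need not be an increasing event in its errors, and that inequality gives no higher powers of $p$.

Adding noise and voting is known in machine learning as randomized smoothing [2, 10, 11]. Parts (b) and (c) of our Lemma 2.1 are certificates of the kind used there. Such certificates cover a bounded number of flips, and our task is to reduce an unbounded number of random flips to that case. The reduction, Lemma 2.2, starts from the usual variance bound for the noise operator [13]. It uses a martingale of partial derivatives, in the spirit of Kim and Vu [8]. The theme that a few coordinates explain the behaviour of a function at low density comes from the theory of sharp thresholds [4, 7]. Section 5 uses the classical derivation of centerpoints from Helly's theorem [14].

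**Our results.** For $k\ge0$ let
$$\beta_k(p)=\Pr[\mathrm{Bin}(2k,p)>k]+\tfrac12\Pr[\mathrm{Bin}(2k,p)=k].$$
Thus $\beta_0=1/2$ and $\beta_1(p)=p$. For $k\geq1$, this is the probability that the majority of $2k-1$ independent replies is wrong, and $\beta_k(p)\sim\binom{2k-1}{k}p^k$ as $p\to0$.

In Section 2 we show that, once artificial noise has been added, all the real errors together act like at most $k$ errors, except with probability $O(p^{k+1})$. Section 3 answers question (1) for problems with unique answers. If an algorithm fails with probability below $\beta_k(p_0)$ at some rate $p_0$, then $O(\log(1/p))$ runs of it reduce the failure probability at rate $p$ to $O(p^{k+1})$. For instance, an algorithm that is more reliable than a single query at one error rate yields failure probability $O(p^2)$.

Section 4 answers question (2) for the same problems, under any asymptotic bound on the running time. Section 5 treats problems with several valid answers. Finally, in Section 6, we return to the problems of [9] with error rate exactly $p$. We find the maximum in expected time $O(n\log(1/p))$ with failure probability $\frac53p+O(p^2)$, and we search in time $O(\log n\log(1/p))$ with failure probability $3p+O(p^2)$. Neither leading constant can be improved, even with unlimited time.

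## 2 Adding Noise

**Error model.** For each size $n$, a *problem* has finitely many inputs and $N=N(n)$ possible yes/no queries. Anything given to the algorithm in the clear counts as part of $n$. An input $x$ has a table $t(x)\in\{0,1\}^N$ of true replies and a nonempty set of valid answers. The problem has *unique answers* if these sets are singletons. It is *nontrivial* if, for some $n$, no answer is valid for all inputs.

The algorithm has query access to $t(x)\oplus Z$, where the $Z_i$ are independent bits with $\Pr[Z_i=1]=\pi_i$. We identify $Z$ with the set of wrong replies. Errors at *level* $p\in(0,1/2)$ can be understood in two ways. In the *uniform model*, $\pi_i=p$ for all $i$. In the *bounded model*, the $\pi_i\le p$ are unknown and may depend on $x$. Sections 2–5 hold in either model, used in both hypothesis and conclusion. The algorithm knows $n$ and $p$. Its *failure probability at level $p$* is the supremum, over all $n$, $x$ and permitted $\pi$, of the probability that its output is not valid.

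**Lifted runs.** Two independent flips with probabilities $p$ and $q$ amount to one flip with probability $p*q=p+q-2pq$. For $p\le p_0$, there is a unique $q\in[p_0-p,\,p_0]$ with $p*q=p_0$. A run of an algorithm $A$ *lifted from $p$ to $p_0$* is a run on the table $t(x)\oplus Z\oplus U$, where we draw the bits $U_i$ ourselves, independently and at rate $q$. Such a run faces errors at level $p_0$. Different lifted runs use independent vectors $U$, so they are independent given $Z$.

Each bit $U_i$ is drawn at its first use and stored in a lazily initialised array. Lifting therefore costs a constant factor in time. So does picking out those outputs of several runs whose frequency exceeds a fixed threshold.

Fix an input and an event concerning the output of one lifted run. Its probability given $Z=z$ has the form
$$G(z)=\mathbf E\,\varphi(z\oplus U),\qquad \varphi:\{0,1\}^N\to[0,1],$$
where $U$ has rate $q$. We call such a function *$q$-smooth*. It is then also $q'$-smooth for $0<q'\le q$, since part of the noise can be absorbed into $\varphi$. We extend $G$ multilinearly to $[0,1]^N$, so that $G(\pi)=\mathbf E\,G(Z)$. For $R\subseteq[N]$, we write $\partial_RG$ for the mixed partial derivative in the coordinates of $R$.

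**Lemma 2.1.** *Let $G$ be $q$-smooth, let $\theta=q(1-q)$, and let $y,y'\in[0,1]^N$.*

*(a) $\sum_{R\subseteq[N]}\theta^{|R|}(\partial_RG(y))^2\le1$.*

*(b) If $y,y'$ differ in at most $k$ coordinates, then $G(y')\ge q^kG(y)$.*

*(c) If $y,y'$ differ in at most $2k$ coordinates, then $|G(y)-G(y')|\le1-2\beta_k(q)$.*

**Proof:** (a) Extend $\varphi$ multilinearly and put $v_i=q+(1-2q)y_i\in[q,1-q]$. Then $G(y)=\varphi(v)$ and $\partial_RG(y)=(1-2q)^{|R|}\partial_R\varphi(v)$. Let $V$ have independent bits with means $v_i$. The terms of the Taylor expansion $\varphi(V)=\sum_R\partial_R\varphi(v)\prod_{i\in R}(V_i-v_i)$ are orthogonal, so
$$1\ge\mathbf E\,\varphi(V)^2=\sum_R(\partial_R\varphi(v))^2\prod_{i\in R}v_i(1-v_i)\ge\sum_R\theta^{|R|}(\partial_RG(y))^2 .$$

(b), (c) Let $S$ be the set of coordinates where $y$ and $y'$ differ, and fix the others. By multilinearity, both values lie between the smallest and the largest value of $G$ at the vertices $z\in\{0,1\}^S$. For each such $z$, the vector $z\oplus U_S$ takes every value with probability at least $q^{|S|}$, which gives (b). For (c), the total variation distance between $z\oplus U_S$ and $z'\oplus U_S$ is at most that between $2k$ bits of rate $q$ and their complement. The latter equals $\Pr[\mathrm{Bin}(2k,q)<k]-\Pr[\mathrm{Bin}(2k,q)>k]=1-2\beta_k(q)$. ∎

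For $S\subseteq[N]$, let $\pi^S$ be $\pi$ with the coordinates in $S$ set to 1. Thus $G(\pi^S)$ is the probability of our event when the replies in $S$ are forced to be wrong and all other errors are drawn afresh. The next lemma is our main tool. Its constant does not depend on $N$.

**Lemma 2.2.** *For all $k\ge0$, $q\in(0,1/2)$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $G$ is $q$-smooth and $\pi_i\le p$ for all $i$, then with probability at least $1-Cp^{k+1}$ there is a set $S\subseteq Z$ with $|S|\le k$ and $|G(Z)-G(\pi^S)|\le\varepsilon$.*

**Proof:** Let $\theta=q(1-q)$ and $w=\theta/4$. By enlarging $C$ we may assume $p\le\min\{w,\varepsilon/(2k+2)\}$. We reveal the errors one at a time and follow all derivatives of $G$. Put
$$y^{(t)}=(Z_1,\dots,Z_t,\pi_{t+1},\dots,\pi_N),\qquad D_t=\big(w^{|R|/2}\,\partial_RG(y^{(t)})\big)_{R\subseteq[N]} .$$
By multilinearity, $D_0,\dots,D_N$ is a martingale with values in a Euclidean space.

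Fix $s$ and condition on $Z_1,\dots,Z_s$. Expand $\partial_RG(Z)$ around $y^{(s)}$. The terms are orthogonal and each remaining $Z_i$ has variance at most $p$. Hence
$$\begin{aligned}\mathbf E\|D_N-D_s\|^2&\le\sum_Rw^{|R|}\sum_{Q\supsetneq R}p^{|Q|-|R|}(\partial_QG(y^{(s)}))^2\\&=\sum_Q\big((w+p)^{|Q|}-w^{|Q|}\big)(\partial_QG(y^{(s)}))^2\ \le\ p/\theta .\end{aligned}\tag{1}$$
The last step uses $(w+p)^j-w^j\le jp(\theta/2)^{j-1}\le p\theta^{j-1}$ and Lemma 2.1(a).

Let $\kappa=(1+1/w)^{k/2}$ and $\alpha=\varepsilon/(2(k+1)\kappa)$. Set $\tau_0=0$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $\|D_t-D_{\tau_j}\|>\alpha$, or $\infty$ if there is none. By (1) and Doob's maximal inequality, given the history up to a finite $\tau_j$, the time $\tau_{j+1}$ is finite with probability at most $p/(\theta\alpha^2)$. Therefore
$$\Pr[\tau_{k+1}<\infty]\le\big(p/(\theta\alpha^2)\big)^{k+1}.$$

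Suppose now that $\tau_{k+1}=\infty$. Let $S$ consist of those finite $\tau_j$, $j\ge1$, with $Z_{\tau_j}=1$. Then $S\subseteq Z$ and $|S|\le k$. Let $H_t$ be the value of $G$ at $y^{(t)}$ after the coordinates in $S$ have been set to 1. We have $H_0=G(\pi^S)$ and $H_N=G(Z)$, and we bound the change of $H_t$ in two parts.

First let $\tau_j\le t<\tau_{j+1}$ and $t\le N$. The set $S'=S\cap(t,N]$ does not depend on $t$ in this range, and
$$H_t=\sum_{R\subseteq S'}\partial_RG(y^{(t)})\prod_{i\in R}(1-\pi_i).$$
By Cauchy–Schwarz, $|H_t-H_{\tau_j}|\le\|D_t-D_{\tau_j}\|\,\big(\sum_{R\subseteq S'}w^{-|R|}\big)^{1/2}\le\alpha\kappa$.

Next consider the step from $\tau_j-1$ to $\tau_j$. If $\tau_j\in S$, then $H$ does not change. Otherwise one coordinate drops from at most $p$ to 0. Since $G$ is multilinear with values in $[0,1]$, this changes $H$ by at most $p$.

Altogether, $|H_N-H_0|\le(k+1)\alpha\kappa+kp\le\varepsilon$. ∎

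Our algorithms estimate $G(Z)$ by sampling. We combine Lemma 2.2 and Hoeffding's inequality, each with accuracy $\varepsilon/2$.

**Corollary 2.1.** *Make $L\ge2(k+1)\varepsilon^{-2}\ln(1/p)$ lifted runs from level $p$, with added noise of rate at least $q_0>0$. Let $\hat G$ be the fraction of runs in which a given event occurs. With probability $1-O(p^{k+1})$, there is a set $S\subseteq Z$ with $|S|\le k$ and $|\hat G-G(\pi^S)|\le\varepsilon$. The hidden constant depends only on $k$, $q_0$ and $\varepsilon$.*

## 3 Amplification

In this section answers are unique, and $A$ is an algorithm whose failure probability at some level $p_0$ is $\delta<\beta_k(p_0)$.

**The algorithm.** For $k\ge1$, a plain vote among lifted runs need not suffice, since one real error can sway most of them. Instead we proceed in two stages. The first stage answers only when the vote is overwhelming. It takes $2k+1$ significant errors to make it give a wrong answer, although a single error may make it abstain. The second stage adds noise again, at a small rate $r$. If there are at most $k$ significant real errors, this noise undoes them with probability of order at least $r^k$. It supplies the $k+1$ further errors needed for a wrong answer only with probability $O(r^{k+1})$.

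Choose $q_0\in(0,p_0)$ with $\beta:=\beta_k(q_0)>\delta$, and let $\varepsilon=(\beta-\delta)/2$. The first stage is defined for $r\le p_0-q_0$.

> **Cautious**($r$)
> 1. Make $L_1=\lceil2(2k+1)\varepsilon^{-2}\ln(1/r)\rceil$ runs of $A$, lifted from $r$ to $p_0$.
> 2. If some answer occurs more than $(1-\beta)L_1$ times, output it. Otherwise abstain.

As $\beta\le1/2$, at most one answer qualifies.

**Lemma 3.1.** *There is a constant $C_1\ge1$, independent of $r$, such that at level $r$, Cautious($r$) gives the right answer with probability at least $1-C_1r$ and a wrong answer with probability at most $C_1r^{2k+1}$.*

**Proof:** Let $G$ belong to the event that a lifted run is right. It is $q_0$-smooth, and $G(\pi)\ge1-\delta$. By Corollary 2.1 with 0 in place of $k$, we have $\hat G\ge1-\delta-\varepsilon>1-\beta$ with probability $1-O(r)$. In that case the right answer is output.

Now use Corollary 2.1 with $2k$ in place of $k$, together with Lemma 2.1(c). With probability $1-O(r^{2k+1})$,
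$$\hat G\ge(1-\delta)-(1-2\beta)-\varepsilon>\beta ,$$
and then no wrong answer qualifies. ∎

We fix the constants $r=\min\{p_0-q_0,\ 1/(10\cdot4^kC_1)\}$ and $\mu=\frac12(r/2)^k$. The second stage is defined for $p\le r/2$.

> **Amplify**($p$)
> 1. Make $\lceil2(k+1)(5/\mu)^2\ln(1/p)\rceil$ runs of Cautious($r$), lifted from $p$ to $r$.
> 2. Output the majority answer among the runs that do not abstain.

**Analysis.** Let $G_+$ and $G_-$ belong to the events that a lifted run of Cautious gives the right answer and a wrong answer, respectively. Both are $(r/2)$-smooth. By Lemma 3.1, $G_+(\pi)\ge1/2$ and $G_-(\pi)\le C_1r^{2k+1}$. For every set $S$ of size at most $k$, Lemma 2.1(b) gives
$$G_+(\pi^S)\ge\mu,\qquad G_-(\pi^S)\le(2/r)^kC_1r^{2k+1}\le\mu/5 .$$
Apply Corollary 2.1 to each event with accuracy $\mu/5$. With probability $1-O(p^{k+1})$, we have $\hat G_+\ge4\mu/5$ and $\hat G_-\le2\mu/5$, so the majority is right.

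The number of runs of $A$ is fixed in advance, and each of them faces errors at level $p_0$. For $p>r/2$, a bound of $O(p^{k+1})$ is trivial. We have proved the following.

**Theorem 3.1.** *Consider a problem with unique answers, and let $k\ge0$. Suppose that, at some level $p_0$, algorithm $A$ has expected running time $O(T(n))$ and failure probability $\delta<\beta_k(p_0)$. Then at every level $p$ there is an algorithm that makes $O(\log(1/p))$ runs of $A$, has expected running time $O(T(n)\log(1/p))$, and fails with probability $O(p^{k+1})$. The constants in the number of runs and in the failure probability depend only on $k$, $p_0$ and $\delta$.*

The threshold is sharp. Suppose that two inputs with different answers have tables at Hamming distance at most $2k$. Apply Lemma 2.1(c), with $q=p$, to the probability that an algorithm outputs the first answer. Its failure probabilities on the two inputs add up to at least $2\beta_k(p)$, so
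$$\text{every algorithm has failure probability at least }\beta_k(p)\text{ at every level }p.\tag{2}$$
For example, suppose we must decide whether a key lies below all or above all of $2k$ given numbers, where one of the two is promised. A majority vote, with a coin for ties, has failure probability exactly $\beta_k(p)$, and by (2) this cannot be improved.

## 4 The Optimal Failure Probability

Fix a time bound $T(n)\ge1$, possibly infinite. Let $F(p)$ be the infimum of the failure probabilities at level $p$ of all algorithms with expected running time $O(T(n))$. The constant in the running time may depend on the algorithm, and hence on $p$.

**Theorem 4.1.** *For every nontrivial problem with unique answers, exactly one of the following holds.*

*(i) There are an integer $k\ge1$ and a real $c\ge\binom{2k-1}{k}$ such that $F(p)=(c+o(1))p^k$ as $p\to0$. Moreover, $F(p)\ge\beta_k(p)$ for all $p\in(0,1/2)$.*

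*(ii) There is an $m\in\{2,3,\dots,\infty\}$ such that $1-1/m\le F(p)\le1-1/m+O(p)$.*

**Proof:** Let $k$ be the least nonnegative integer such that $F(p)\ge\beta_k(p)$ for all $p$. It exists by (2), as the problem is nontrivial.

*Case $k=0$.* Here $\sigma=\sup_p(1-F(p))$ is at most $1/2$. If $\sigma=0$, then (ii) holds with $m=\infty$. Otherwise let $m=\lfloor1/\sigma\rfloor\ge2$, so that $F(p)\ge1-1/m$ for all $p$. Since $\sigma>1/(m+1)$, some algorithm has success probability at least $\gamma>1/(m+1)$ at some level $p_0$.

For $p\le p_0/2$, make $O(\log(1/p))$ lifted runs of it, and choose uniformly among the answers whose frequency exceeds $1/(m+1)$. There are at most $m$ of these. By Corollary 2.1 with $k=0$, the right answer is among them with probability $1-O(p)$. This proves (ii).

*Case $k\ge1$.* By the minimality of $k$, we have $F(p_0)<\beta_{k-1}(p_0)$ for some $p_0$. Theorem 3.1 gives $F(p)=O(p^k)$. Hence $c=\liminf_{p\to0}F(p)/p^k$ is finite and at least $\binom{2k-1}{k}$. It remains to show that the limit exists. We do so by transferring a nearly optimal algorithm from one small level to all much smaller levels.

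Fix $\eta\in(0,1/4)$. Put $c_1=c+\eta$ and $B=(1+\eta)c_1+\eta$, and take an integer $M>2B/\eta$. Choose a level $p_0$ and an algorithm $A$ with failure probability $\delta\le c_1p_0^k$ at that level, where $p_0$ is so small that
$$2c_1p_0\le\eta/2\qquad\text{and}\qquad(Mk+2M^2)p_0\le\eta .$$
Choose $q_0\in(0,p_0)$ with $(p_0/q_0)^k\le1+\eta$. For $p\le p_0-q_0$ we use the following algorithm.

> **Round**($p$)
> 1. Make $\lceil8(k+1)\eta^{-4}\ln(1/p)\rceil$ runs of $A$, lifted from $p$ to $p_0$.
> 2. If some answer has frequency at least $1-\eta$, output it.
> 3. Otherwise output the answer of a uniformly random run.

Let $G(z)=\mathbf E\,\varphi(z\oplus U)$ belong to the event that a lifted run fails, so that $G(\pi)\le\delta$. Call a set $S$ *heavy* if $|S|\le k$ and $G(\pi^S)>\eta/2$. We claim that all heavy sets have size exactly $k$, and that
$$\sum_{S\text{ heavy}}G(\pi^S)\le B.\tag{3}$$

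If $|S|<k$, then Lemma 2.1(b) gives $G(\pi^S)\le\delta q_0^{-(k-1)}\le2c_1p_0\le\eta/2$. This proves the first claim.

For (3), let $V=Z\oplus U$. Its bits are independent, with rates in $[q_0,p_0]$. If the errors in a $k$-set $S$ are forced, then $U$ undoes one of them with probability at most $kp_0$. Hence $G(\pi^S)\le\mathbf E[\varphi(V)\mid S\subseteq V]+kp_0$. Take any $\ell\le M$ distinct heavy sets $S_1,\dots,S_\ell$. The union of two of them has at least $k+1$ elements. By Bonferroni's inequality and $0\le\varphi\le1$,
$$\begin{aligned}\delta\ge\mathbf E\,\varphi(V)&\ge\sum_i\mathbf E[\varphi(V)\mathbf 1_{S_i\subseteq V}]-\sum_{i<j}\Pr[S_i\cup S_j\subseteq V]\\&\ge q_0^k\sum_i\big(G(\pi^{S_i})-kp_0\big)-M^2p_0^{k+1}.\end{aligned}$$
Thus $\sum_iG(\pi^{S_i})\le(1+\eta)c_1+Mkp_0+2M^2p_0\le B$. For $\ell=M$ the sum would exceed $M\eta/2>B$. So there are fewer than $M$ heavy sets, and (3) follows.

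Let $\hat G$ be the fraction of failing runs. If $\hat G\le\eta$, then Round is right. Otherwise, given the runs, it fails with probability at most $\hat G/(1-\eta)$. By Corollary 2.1, outside an event of probability $O(p^{k+1})$, some $S\subseteq Z$ with $|S|\le k$ satisfies $|\hat G-G(\pi^S)|\le\eta^2/2$. If also $\hat G>\eta$, then this $S$ is heavy and $\hat G\le(1+\eta)G(\pi^S)$. The failure probability of Round is therefore at most
$$O(p^{k+1})+\frac{1+\eta}{1-\eta}\sum_{S\text{ heavy}}\Pr[S\subseteq Z]\,G(\pi^S)\ \le\ O(p^{k+1})+\frac{1+\eta}{1-\eta}\,Bp^k .$$
Letting first $p\to0$ and then $\eta\to0$ gives $\limsup F(p)/p^k\le c$. ∎

The example after (2) shows that every exponent $k$ occurs, and that the lower bound on $c$ is attained.

## 5 Approximate Answers

We now allow several valid answers. Suppose that the sets of valid answers belong to a family $\mathcal V$ of nonempty sets. Call a finite subfamily *critical* if its intersection is empty while all its proper subfamilies intersect. The *Helly number* of $\mathcal V$ is the supremum of the sizes of its critical subfamilies. It is 2 for singletons, intervals and axis-parallel boxes, and $d+1$ for convex sets in $\mathbb R^d$. In this section, the bound $T(n)$ in the definition of $F$ counts queries only.

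**Theorem 5.1.** *(a) If $\mathcal V$ has finite Helly number, then every nontrivial problem with valid sets in $\mathcal V$ has $F(p)=\Theta(p^k)$ for some integer $k\ge0$.*

*(b) If $\mathcal V$ has infinite Helly number and $g(p)\to0$ as $p\to0$, then there is a problem with valid sets in $\mathcal V$ for which, with unlimited queries, $F(p)\to0$ but $F(p)\ge g(p)$ for all sufficiently small $p$.*

**Proof:** (a) Let $h$ be the Helly number. We first show that an algorithm with failure probability $\delta<p_0^k/h$ at some level $p_0$ implies $F(p)=O(p^{k+1})$.

Choose $q_0<p_0$ with $\delta<q_0^k/h$, and let $p\le p_0-q_0$. Make $L=O(\log(1/p))$ lifted runs. By Corollary 2.1 and Lemma 2.1(b), fewer than $L/h$ of the outputs are invalid, with probability $1-O(p^{k+1})$. Call an input of size $n$ *plausible* if fewer than $L/h$ of the outputs are invalid for it. Any $h$ plausible inputs share a valid output. Hence some answer is valid for all plausible inputs, and we return it.

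As the problem is nontrivial, for some $n$ there are at most $h$ inputs without a common valid answer. Under uniform errors, each of them produces the all-zero table with probability at least $p^N$. So $F(p)\ge p^N/h$ for all $p$. Let $k\geq 0$ be the least integer with $F(p)\ge p^k/h$ for all $p$. Then $F(p)=O(p^k)$, trivially if $k=0$ and by the first part otherwise.

(b) Take critical families of sizes $m_1<m_2<\cdots$. Choose $1/2>p_1>p_2>\cdots\to0$ such that $g(p)\le1/(4m_j)$ for $p\le p_j$. Put $b_j=\lceil\log_2m_j\rceil$, and choose $\ell_j$ with $b_j(1-2p_{j+1})^{\ell_j}\le1/2$. The inputs of size $j$ are all tables consisting of $b_j$ blocks of $\ell_j$ bits. The valid set of an input is determined by its block parities, through a fixed surjection from $\{0,1\}^{b_j}$ onto the $j$-th critical family.

An algorithm can trust the table. Alternatively, it can omit a uniformly random member of the family and output a point common to the others. Hence $F(p)\le\sup_j\min\{b_j\ell_jp,\ 1/m_j\}$, which tends to 0.

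For the lower bound let $p_{j+1}<p\le p_j$, and take a uniformly random input of size $j$ with uniform errors. Given the observed table, each vector of block parities has probability at least
$$\Big(\frac{1-(1-2p)^{\ell_j}}2\Big)^{b_j}\ge2^{-b_j-1}\ge\frac1{4m_j}.$$
Every output misses some member of the family. So $F(p)\ge1/(4m_j)\ge g(p)$. ∎

For intervals and boxes, the algorithm in (a) can return the coordinatewise median of the outputs. In these cases the result also holds for running time.

## 6 Maximum Finding, Searching and Linear Programming

In this section we use the uniform model. Our reductions apply equally to base algorithms for the bounded model, and the lower bounds hold there as well.

We start with linear programming in the plane, for inputs in general position, where the two primitives of [9] are yes/no tests. By [9, Theorem 5.1], there is an algorithm that stops within $O(n\log n)$ steps with probability at least $1-1/n$, and that errs with a probability tending to 0 with $p$. Cut it off at this time bound, and use brute force for $n<10$. At a small enough level, the failure probability is then below $1/2$. Theorem 3.1 with $k=0$ yields failure probability $O(p)$ in time $O(n\log n\log(1/p))$.

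For the maximum and for searching we can also determine the optimal constant. The next lemma confines the problem to a constant number of candidates, which lie in a set that does not depend on the errors.

**Lemma 6.1.** *Consider a problem with unique answers. Let $A$ have finitely many possible outputs for each $n$, and success probability at least $\gamma>0$ at some level $p_0$. For each $k$ there is a constant $M$ such that, for $p\le p_0/2$, we can compute from $O(\log(1/p))$ runs of $A$ a list of at most $M$ outputs with the following property. There is a set $K$ of at most $M$ outputs, depending on the input and the error rates but not on $Z$, such that with probability $1-O(p^{k+1})$ the list contains the right answer and is contained in $K$.*

**Proof:** Put $q_0=p_0/2$, $\lambda=\gamma q_0^k/2$, $\mu=\lambda q_0^k/8$ and $M=1/\mu$. Make as many lifted runs as Corollary 2.1 needs for accuracy $\lambda/4$, and list the outputs of frequency at least $\lambda$. By that corollary and Lemma 2.1(b), the right answer has frequency at least $\gamma q_0^k-\lambda/4>\lambda$ with probability $1-O(p^{k+1})$.

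Let $K$ consist of the outputs that a lifted run produces with probability above $\mu$, averaged over $Z$. Greedily split the other outputs into at most $1+1/\mu$ groups, each of probability at most $2\mu$. By the same two results and a union bound, with probability $1-O(p^{k+1})$ every group has frequency at most $2\mu q_0^{-k}+\lambda/4<\lambda$. ∎

**Theorem 6.1.** *The maximum of $n$ distinct numbers can be found in expected time $O(n\log(1/p))$ with failure probability at most $\frac53p+O(p^2)$. Every algorithm has failure probability at least $\frac53p(1-p)^2$, already for $n=3$.*

**Proof:** We may assume $n\ge3$. The algorithm LinearMax of [9, Section 2] runs in expected time $O(n)$ and fails with probability $O(p^{1/2-\lambda})$, for any fixed $\lambda\in(0,1/2)$ and $p\le1/64$. Cut off after $O(n)$ steps, it fails with probability at most $1/5$ at a suitable level $p_0$. Run it three times, deleting the reported element each time. A union bound over the three sets on which it ought to be run shows that this finds the three largest numbers with probability at least $2/5$.

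Apply Lemma 6.1 with $k=1$ to the problem of finding this triple. Let $Y$ be the set of numbers occurring in the list, so that $|Y|\le3M$. Make all comparisons within $Y$. Choose uniformly among the linear orders of $Y$ that contradict the fewest replies, and output the top element.

The numbers occurring in $K$ form a fixed set of constant size. Hence, with probability $1-O(p^2)$, the set $Y$ contains the three largest numbers and at most one comparison within $Y$ is wrong. If none is wrong, we succeed. Suppose that the wrong one is between the $i$-th and $j$-th largest elements of $Y$, where $i<j$.

- If $j=i+1$, the replies are consistent with an order. We fail only if $(i,j)=(1,2)$.
- If $j=i+2$, the replies contain one cyclic triangle, and its three rotations give the three best orders. We can fail only if $(i,j)=(1,3)$, and then with probability $2/3$.
- If $j\ge i+3$, two cyclic triangles share only the wrong reply. The true order is then the unique best one.

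The failure probability is thus at most $p+\frac23p+O(p^2)$.

For the lower bound, take a uniformly random order of three numbers, and put $\rho=p(1-p)^2$. Each of the six transitive tables arises with probability at least $\rho$ from each of two orders with different maxima. Each of the two cyclic tables arises with probability $\rho$ from each of three orders with different maxima. On any table, the output is right for at most one of these orders. So the failure probability is at least $(6+2\cdot2)\rho/6=\frac53\rho$. ∎

In the search problem we are given a sorted array of $n$ numbers and a key distinct from them, and must find the rank of the key in $\{1,\dots,n+1\}$. Rank $j$ has the table $1^{j-1}0^{n-j+1}$. The best explicit guarantee in [9] is a success probability of $(1-2p)^2\approx1-4p$, obtained by reading the whole table.

**Theorem 6.2.** *The rank of a key can be found in time $O(\log n\log(1/p))$ with failure probability at most $3p+O(p^2)$. Every algorithm has failure probability at least $3p-O(p^{3/2})$ for some $n$.*

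**Proof:** We first construct a base algorithm at level $p_0=1/400$. By [6, Theorem 4.10], applied to a sorted array, one can find in $O(\log n)$ time a window of $O(\log n)$ consecutive ranks that contains the true rank with probability $1-O(n^{-6})$. For $n$ below a suitable constant, take all ranks as the window. As in [9], output a rank of the window that contradicts the fewest replies. Only the entries inside the window are needed for this.

A rank at distance $d$ from the true one ties with it or beats it only if at least half of the $d$ entries between them are wrong. This has probability at most $(2\sqrt{p_0})^d=10^{-d}$. The sum over all wrong ranks is at most $2/9$, so the base algorithm succeeds with probability at least $1/2$.

Apply Lemma 6.1 with $k=1$. For each listed rank $j$, read those of the entries $j-2,\dots,j+1$ that exist. Choose uniformly among the listed ranks that contradict the fewest of all the entries so read.

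As before, with probability $1-O(p^2)$ the true rank $j^*$ is listed and at most one of these entries is wrong. Two listed ranks at distance $d$ disagree on at least $\min\{d,3\}$ of these entries. So only ranks within distance 2 of $j^*$ can compete with it. An error at entry $j^*$ or $j^*-1$ may make us fail. An error at entry $j^*+1$ can only produce a tie with rank $j^*+2$, and an error at entry $j^*-2$ only a tie with rank $j^*-2$. All other errors are harmless. The failure probability is at most $2p+2\cdot\frac12p+O(p^2)$.

For the lower bound, take a uniformly random rank and put $\rho=p(1-p)^{n-1}$. The table of rank $j$ arises with probability at least $\rho$ from rank $j$ and from each neighbouring rank. There are $2n$ ordered pairs of neighbours. For $1\le j\le n-1$, the table $1^{j-1}010^{n-j-1}$ arises with probability $\rho$ from each of the ranks $j$ and $j+2$. On any table, the output is right for at most one rank. Hence the failure probability is at least $\frac{3n-1}{n+1}\rho$, which is $3p-O(p^{3/2})$ for $n=\lceil p^{-1/2}\rceil$. ∎
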